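# First order theory from the Fisher information alone: infinitely divisible exponential families at typical parameter values

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we ask whether a large Fisher information is enough, with no other assumption, to justify the first order approximations of likelihood inference. We treat full exponential families, in their canonical parametrization, whose canonical statistic is infinitely divisible. The main example is the log-linear Poisson model with arbitrary covariates and offsets. At a prescribed parameter value the answer is negative. We prove that it is positive outside a small set of parameter values, and we bound the size of that set independently of the model.

To state one version, let $p$ be the dimension of the parameter. Consider the errors of the normal approximation to the maximum likelihood estimator and of the chi-squared approximation to the likelihood ratio statistic. Integrate them, with respect to a standard normal distribution, over the parameter values at which all eigenvalues of the information are at least $L^2$. The result is at most $Cp^2/L$ with an absolute constant $C$, cf. Section 4. For $n$ independent replications $L$ is of order $\sqrt n$, so on average the classical Berry–Esseen rate holds for every design.

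This bound rests on an inequality, proved in Section 3, which is of the right order in both $p$ and $L$. In Section 5 we remove the assumption on the information as well. For fixed $p$, if any consistent estimator exists on a ball, then the approximation errors tend to zero in Lebesgue measure on that ball.

The earlier distributional results known to us all require something beside the growth of the information. Haberman (1977) assumes that the largest covariate vector, measured by the inverse information, tends to zero. Fahrmeir and Kaufmann (1985) assume that the information is asymptotically constant on sets that are bounded in the information norm, and Hjort and Pollard (1993) use conditions of Lindeberg type. Results for growing dimension and finite samples, such as those of Portnoy (1988), Spokoiny (2012), Anastasiou and Reinert (2020) and Naumov, Samsonov, Spokoiny and Ulyanov (2026), depend on moments or derivatives that must be bounded for the model at hand. Chardon, Pathak and Zhivotovskiy (2026) allow arbitrary designs in logistic regression, but what they determine in that generality is the worst-case size of the likelihood ratio statistic.

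Our starting point is Skovgaard (1990, Chapter 4), who derives the first order theory from the condition that one number, the index of the model, tends to zero. He identifies as the main problem in applications what, if anything, must be added to divergence of the information. For Poisson models he notes that the designs with vanishing index are difficult to characterize, and also that counterexamples are difficult to construct. In Section 2 we show that for exponential families his sufficient condition is necessary, and Section 3 explains why counterexamples are scarce.

Sections 6–8 contain examples, which also show the limits of the theory. Convergence in measure cannot be improved to convergence almost everywhere, and the exceptional set may contain a null hypothesis of interest. Nor can infinite divisibility simply be dropped. In logistic regression with an intercept, divergence of the information is enough, in measure, when there is one covariate. With two covariates it can fail to give asymptotic normality at every parameter value outside a plane.

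## 2 Exponential families and their index

We consider a full exponential family with densities $\exp\{\theta\cdot T-K(\theta)\}$, where $T\in\mathbf R^p$. The parameter space $\Theta$ is the interior of the set where $K$ is finite, and is assumed to be non-empty. The Fisher information is $I(\theta)=\nabla^2K(\theta)$. Symmetric matrices are ordered as quadratic forms, and a scalar in a matrix expression stands for a multiple of the identity. The maximum likelihood estimator $\hat\theta$ is the global maximizer in $\Theta$. When it does not exist we give it a value outside $\mathbf R^p$.

At a point $\theta$ where $I=I(\theta)$ is positive definite we put

$$Z=I^{-1/2}\{T-\nabla K(\theta)\},\qquad \hat v=I^{1/2}(\hat\theta-\theta),\qquad k(v)=\log \mathrm E_\theta e^{v\cdot Z}. \tag{2.1}$$

The log likelihood ratio of $\theta+I^{-1/2}v$ to $\theta$ is $\ell(v)=v\cdot Z-k(v)$, and $\hat v$ maximizes this concave function. If $\kappa_m(v)$ denotes the $m$th cumulant of $v\cdot Z$, Skovgaard's index is

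$$\lambda(\theta)=\sup\left\{\left(\frac{|\kappa_m(v)|}{(m-1)!}\right)^{1/(m-2)}: m\ge3,\ |v|=1\right\}. \tag{2.2}$$

We put $\lambda(\theta)=\infty$ if $I(\theta)$ is singular.

**Condition 2.1.** *The distribution of $T$ is infinitely divisible for one, and hence for every, $\theta\in\Theta$.*

Under this condition $T$ has, at $\theta$, a Gaussian covariance $\Sigma$ not depending on $\theta$ and a Lévy measure of the form $\nu_\theta(dx)=e^{\theta\cdot x}\nu(dx)$. The Lévy–Khintchine formula extends to exponential moments (Sato, 1999, Theorem 25.17) and gives

$$I(\theta)=\Sigma+\int xx^T\nu_\theta(dx), \tag{2.3}$$

$$k(v)=\tfrac12v^TI^{-1/2}\Sigma I^{-1/2}v+\int(e^{v\cdot y}-1-v\cdot y)\,\mu(dy). \tag{2.4}$$

Here $\mu$ is the image of $\nu_\theta$ under $y=I^{-1/2}x$, and both sides of (2.4) may be infinite.

For independent Poisson counts with means $\exp(o_i+\theta\cdot x_i)$ we have $\Sigma=0$, and $\nu$ has mass $e^{o_i}$ at $x_i$. The condition also covers Poisson processes with log-linear intensity. It further covers generalized linear models with canonical link and known dispersion for negative binomial, Gamma, inverse Gaussian or normal responses.

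For $R\ge0$ we define a Lyapunov ratio with an exponential weight,

$$\Lambda_R(\theta)=\int\rho(x)^3e^{R\rho(x)}\nu_\theta(dx),\qquad \rho(x)^2=x^TI(\theta)^{-1}x. \tag{2.5}$$

For $R>0$, $m\ge3$ and $|v|=1$ we have

$$|\kappa_m(v)|\le\int\rho^m\,d\nu_\theta\le(m-3)!\,R^{3-m}\Lambda_R(\theta), \tag{2.6}$$

and consequently

$$\Lambda_R(\theta)\le1/R\quad\text{implies}\quad\lambda(\theta)\le1/R. \tag{2.7}$$

We first settle what happens at a single parameter value.

**Theorem 2.2.** *Consider a sequence of full exponential families of fixed dimension $p$, at an interior point $\theta$ where their informations are positive definite. The following statements are equivalent.*

*(1) The index $\lambda^{(n)}(\theta)$ tends to zero.*

*(2) $k_n(v)\to|v|^2/2$ for every $v$.*

*(3) Both $Z_n$ and $\hat v_n$ converge in distribution to the standard normal distribution.*

*If the models satisfy Condition 2.1, these are also equivalent to each of the following.*

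*(4) $\hat v_n$ converges in distribution to the standard normal distribution.*

*(5) $\Lambda_R^{(n)}(\theta)\to0$ for every $R\ge0$.*

**Proof.** For $|v|<1/\lambda$ the cumulant series converges. Hence $k(v)$ is finite and differs from $|v|^2/2$ by at most $\sum_{m\ge3}\lambda^{m-2}|v|^m$. Thus (1) implies (2).

Assume (2). By convexity the convergence is uniform on bounded sets. Therefore $Z_n$ is asymptotically standard normal and $\hat v_n-Z_n\to0$ in probability, which gives (3). Moreover, the moment generating functions are eventually bounded on each bounded subset of $\mathbf C^p$. By Vitali's theorem they converge locally uniformly to $\exp(\zeta\cdot\zeta/2)$. For any $R\ge1$ we thus eventually have $|k_n(\zeta)-\zeta\cdot\zeta/2|\le1$ on $|\zeta|\le R$. Cauchy's inequalities give $|\kappa_m(v)|\le m!R^{-m}$ for $m\ge3$ and $|v|=1$, so $\lambda^{(n)}\le3/R$. This proves (1).

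We next show that (4), for any exponential families, implies

$$\limsup_n\ \sup_{|v|\le t}k_n(v)\le C(1+t)^3,\qquad t\ge0, \tag{2.8}$$

with $C$ independent of $t$. Let $U_1,\dots,U_{2p}$ be the open unit balls centred at the points $\pm\sqrt p(t+1)e_j$. If one point is chosen in each ball, their convex hull contains $\{|v|\le t\}$. Each ball has standard normal probability at least $\exp\{-C(1+t)^2\}$.

Choose $z$ such that $\limsup_n\mathrm P(|Z_n|>z)$ is smaller than this number. For large $n$ each of the events $\{\hat v_n\in U_l,\ |Z_n|\le z\}$ is non-empty, and on it

$$k_n(\hat v_n)\le\hat v_n\cdot Z_n\le C(1+t)z.$$

By convexity the left side of (2.8) is at most $C(1+t)z$. Apply this first with $t=1$, obtaining $z$ from Chebyshev's inequality. It follows that $\limsup_n\mathrm P(|Z_n|>z)\le Ce^{-z/\sqrt p}$ for all $z$. For general $t$ we may then take $z=C(1+t)^2$, which proves (2.8).

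By (2.8) the variables $e^{v\cdot Z_n}$ are asymptotically uniformly integrable, so (3) implies (2).

Finally assume Condition 2.1. Clearly (3) implies (4), and (5) implies (1) by (2.7). Assume (4), and let $\epsilon>0$ and $t\ge2/\epsilon$. If $|y|>\epsilon$, one of the vectors $v=\pm t\sqrt p\,e_j$ has $v\cdot y\ge t|y|\ge2$. Since $e^u-1-u\ge e^u/2$ for $u\ge2$, formulae (2.4) and (2.8) yield

$$\limsup_n\int_{|y|>\epsilon}e^{t|y|}\mu_n(dy)\le C(1+t)^3 .$$

As $\int|y|^2\mu_n(dy)\le p$, we obtain

$$\limsup_n\Lambda_R^{(n)}\le p\epsilon e^{R\epsilon}+C(1+t)^3\sup_{s>\epsilon}s^3e^{-(t-R)s}.$$

Letting $t\to\infty$ and then $\epsilon\to0$ proves (5). ∎

Statement (2) is local asymptotic normality with the Fisher information as normalization. Within exponential families the index condition is therefore no stronger than that form of the condition of LeCam (1986). We do not know whether (4) alone implies (1) without Condition 2.1.

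## 3 An average bound for the index

The idea is simplest when $p=1$ and $\nu$ is concentrated on the positive half-line. Then

$$\Lambda_0=I'/I^{3/2}=-2(I^{-1/2})',$$

so the integral of $\Lambda_0$ over the set where $I\ge L^2$ is at most $2/L$. Lack of normality forces the information to change, and $I^{-1/2}$ has little room in which to change.

In several dimensions the eigenvalues may be of unrelated sizes and the eigenvectors may rotate. We then follow a monotone part of the information along a random line, and keep account of its eigenvalues at every scale by the trace of a resolvent. This device is related to the determinant argument of Lai and Wei (1982) and to the potentials of Batson, Spielman and Srivastava (2012). The exclusion of short intervals of rapid growth is familiar from the theory of entire functions, where Rosenbloom (1962) used it for exponentially tilted distributions.

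Let $\pi$ be a probability density on $\mathbf R^p$, and also the corresponding measure. Its concentration is measured by

$$V=\sup_{|e|=1}\int_{e^\perp}\operatorname*{ess\,sup}_{t}\pi(z+te)\,dz. \tag{3.1}$$

For the normal distribution with covariance $r^2$ we have $V=1/(r\sqrt{2\pi})$. For the uniform distribution on a ball of radius $r$ we have $V\le\sqrt p/r$. By Fubini's theorem, for $f\ge0$ and $g\ne0$,

$$\int f\,d\pi\le V|g|\,\sup_z\int f(z+tg)\,dt. \tag{3.2}$$

For $L>0$ let $\Theta_L=\{\theta\in\Theta:I(\theta)\ge L^2\}$. Define $\rho_L$ and $\Lambda_{R,L}$ as in (2.5), with $L^2+I(\theta)$ in place of $I(\theta)$. We interpret $1/0$ as $\infty$.

**Theorem 3.1.** *Under Condition 2.1 we have, for every $\pi$, $L>0$ and $R\ge0$,*

$$\int_\Theta\min\{\Lambda_{R,L}(\theta),1/R\}\,\pi(d\theta)\le700\,\frac{p^{3/2}V}{L}. \tag{3.3}$$

**Proof.** Fix $g\ne0$ in $\mathbf R^p$. For $\theta\in\Theta$ and $s>0$ put

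$$A(\theta)=\int_{g\cdot x>0}xx^T\nu_\theta(dx),\qquad Q_s(\theta)=s\{s+A(\theta)\}^{-1}.$$

Then $A\le I$. The matrix $A$ increases in the direction $g$, so $Q_s$ decreases. The derivative of $-\operatorname{tr}Q_s$ in that direction is

$$D_s(\theta)=\frac1s\int_{g\cdot x>0}(g\cdot x)\,|Q_s(\theta)x|^2\,\nu_\theta(dx).$$

A line meets $\Theta$ in an interval, and $0\le\operatorname{tr}Q_s\le p$. On every line we therefore have

$$\int D_s(z+tg)\,dt\le p. \tag{3.4}$$

Here and below, functions are taken to be zero where they have not been defined.

Let $\tau_s=2R/\sqrt s$. When both $\theta$ and $\theta+2Rg/L$ belong to $\Theta$, write $\tilde Q_s=Q_s(\theta+\tau_sg)$ for $s\ge L^2$, and define

$$M(\theta,g)=\int_{L^2}^\infty\operatorname{tr}(Q_s-\tilde Q_s)\,\frac{ds}s,\qquad F(\theta,g)=\int_{L^2}^\infty D_s(\theta+\tau_sg)\,\frac{ds}{s^{3/2}}.$$

By (3.4), the integral of $\operatorname{tr}(Q_s-\tilde Q_s)$ along the line is at most $p\tau_s$. Hence

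$$\int M(z+tg,g)\,dt\le\frac{4pR}L,\qquad\int F(z+tg,g)\,dt\le\frac{2p}L. \tag{3.5}$$

For $\theta\in\Theta$, call the pair $(\theta,g)$ *good* if $\theta+2Rg/L\in\Theta$ and $M(\theta,g)\le1/8$, and *bad* otherwise. On each line the values of $t$ giving a bad pair have measure at most

$$2R/L+32pR/L\le34pR/L. \tag{3.6}$$

The main step is to show that every good pair satisfies

$$\int_{g\cdot x\ge|x|}\rho_L(x)^3e^{R\rho_L(x)}\nu_\theta(dx)\le8F(\theta,g). \tag{3.7}$$

Fix $x\ne0$ with $g\cdot x\ge|x|$. Put $r_s=x^T\{s+A(\theta)\}^{-1}x$ and $r=r_{L^2}$, so that $\rho_L(x)^2\le r\le|x|^2/L^2$. The matrix $E_s=Q_s-\tilde Q_s$ satisfies $0\le E_s\le Q_s$. For $s\ge L^2$ it follows that

$$|E_sx|^2\le(\operatorname{tr}E_s)\,x^TQ_sx=(\operatorname{tr}E_s)\,sr_s\le(\operatorname{tr}E_s)\,sr,$$

and therefore

$$-\frac{dr_s}{ds}=\frac{|Q_sx|^2}{s^2}\le\frac{2|\tilde Q_sx|^2}{s^2}+\frac{2r\operatorname{tr}E_s}{s}.$$

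Integrate this from $L^2$ to $s_*=4|x|^2/r$. Since $r_{s_*}\le|x|^2/s_*=r/4$, the left side contributes at least $3r/4$. The last term contributes at most $2rM\le r/4$. Thus

$$r\le4\int_{L^2}^{s_*}|\tilde Q_sx|^2\,\frac{ds}{s^2}.$$

In this range of $s$ we have $\sqrt r\le2|x|/\sqrt s\le2(g\cdot x)/\sqrt s$, and hence

$$r^{3/2}e^{R\sqrt r}\le8\int_{L^2}^\infty(g\cdot x)\,|\tilde Q_sx|^2\,e^{\tau_sg\cdot x}\,\frac{ds}{s^{5/2}}.$$

Because $e^{\tau_sg\cdot x}\nu_\theta(dx)=\nu_{\theta+\tau_sg}(dx)$, integration over $x$ gives (3.7).

Now let $g$ be a standard normal vector, so that $\mathrm E|g|\le\sqrt p$, and write $\delta=p^{3/2}V/L$. Let $G$ be the set of $\theta\in\Theta$ for which $(\theta,g)$ is bad with probability at most $1/14$. From (3.2), (3.6) and Markov's inequality we get

$$\pi(\Theta\setminus G)\le476R\delta,$$

and $G=\Theta$ if $R=0$.

For each $x\ne0$ the event $g\cdot x\ge|x|$ has probability greater than $1/7$. For $\theta\in G$, this event and a good pair therefore occur together with probability at least $1/14$. Taking expectations in (3.7) over the good pairs gives

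$$\Lambda_{R,L}(\theta)\le112\,\mathrm EF(\theta,g),\qquad\theta\in G.$$

By (3.2) and (3.5) we conclude that $\int_G\Lambda_{R,L}\,d\pi\le224\delta$. Using the bound $1/R$ outside $G$ we arrive at (3.3). ∎

**Corollary 3.2.** *Under Condition 2.1 we have, for every $\pi$, $L>0$, $R\ge0$ and $\epsilon>0$,*

$$\int_{\Theta_L}\min\{\Lambda_R(\theta),1/R\}\,\pi(d\theta)\le2000\,\frac{p^{3/2}V}{L}, \tag{3.8}$$

$$\pi\{\theta\in\Theta_L:\lambda(\theta)>\epsilon\}\le2000\,\frac{p^{3/2}V}{\epsilon L}. \tag{3.9}$$

**Proof.** On $\Theta_L$ we have $\rho\le\sqrt2\rho_L$. The integrand in (3.8) is therefore at most $2^{3/2}$ times that in (3.3), taken with $\sqrt2R$ in place of $R$. For $R=1/\epsilon$, the integrand in (3.8) equals $\epsilon$ wherever $\lambda>\epsilon$, by (2.7). This gives (3.9). ∎

The order of (3.8) cannot be improved in $p$ or in $L$. Let $\pi$ be uniform on the ball $|\theta|^2\le p$, so that $V\le1$. Let $\Sigma=0$, and let $\nu$ be $L^2e^{-(p-1)/2}$ times the standard normal distribution. If $m$ is the total mass of $\nu_\theta$, then $I(\theta)=m(1+\theta\theta^T)$.

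On the shell $p-1\le|\theta|^2\le p$, which has probability greater than $1/3$, we have $L^2\le m\le2L^2$. Hölder's inequality gives $p=\int\rho^2d\nu_\theta\le\Lambda_0^{2/3}m^{1/3}$. For $R=0$ the left side of (3.8) is thus at least $p^{3/2}/(5L)$.

The dependence on $\epsilon L$ in (3.9) is also correct. Take $p=1$, $\Sigma=L^2$ and $\pi$ uniform on $[-1,0]$, and let $\nu$ be a unit mass at $N$. For $\theta<0$, the choice $m=\lceil N|\theta|\rceil$ in (2.2) and Stirling's formula show that $\liminf_{N\to\infty}\lambda(\theta)\ge1/(L|\theta|)$.

## 4 Distributions of the estimator and the likelihood ratio statistic

We now convert (3.8) into a bound for distributions, with no logarithmic loss. In this section $C$ denotes absolute constants.

Let $H$ be a linear subspace of codimension $q\ge1$. Let $W_H$ be twice the difference between the suprema of the log-likelihood over $\Theta$ and over $(\theta+H)\cap\Theta$, where $\theta$ is the true value. This is the statistic which defines likelihood ratio confidence regions for a linear parameter function with kernel $H$.

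Let $\Phi$ be the standard normal distribution on $\mathbf R^p$. We define $\Delta(\theta)$ as the supremum of

$$|\mathrm P_\theta(Z\in A)-\Phi(A)|,\qquad|\mathrm P_\theta(\hat v\in A)-\Phi(A)|,\qquad|\mathrm P_\theta(W_H\le t)-\mathrm P(\chi^2_q\le t)| \tag{4.1}$$

over all convex Borel sets $A$, all such $H$ and all $t$. We put $\Delta=1$ if the information is singular. The choice $A=\mathbf R^p$ shows that $\Delta$ bounds the probability that $\hat\theta$ does not exist. Integrals of $\Delta$ may be read as upper integrals.

We use two published results. Bentkus (2003) considers $n$ independent copies of a centred vector $X$ with identity covariance. He shows that the distribution of their normalized sum differs from $\Phi$ on convex sets by at most $Cp^{1/4}\mathrm E|X|^3/\sqrt n$. Ball (1993) shows that the Gaussian surface area of a convex set is at most $4p^{1/4}$. The points within distance $h$ of its boundary therefore have $\Phi$-measure at most $Cp^{1/4}h$.

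**Lemma 4.1.** *Assume Condition 2.1, let $I(\theta)$ be positive definite, and put $R_j=2^j\sqrt p$. Then*

$$\Delta(\theta)\le C\sqrt p\sum_{j=0}^\infty2^{-2j/3}\min\{\Lambda_{R_j}(\theta),1/R_j\}. \tag{4.2}$$

**Proof.** We work in the coordinates (2.1). Let $P$ be the orthogonal projection onto $I^{1/2}H$.

*Expansion of the statistics.* Suppose that $R\Lambda_R\le1/2$ and $|Z|\le R/4$. Define

$$B_R=\int|y|e^{R|y|}yy^T\mu(dy),\qquad b(v)=v^TB_Rv,$$

so that $\operatorname{tr}B_R=\Lambda_R$. By (2.4), the function $k$ is finite for $|v|<R$, and there

$$|\nabla k(v)-v|\le\tfrac12b(v)\le\tfrac14|v|,\qquad|u^T\{\nabla^2k(v)-1\}u|\le|u|\sqrt{b(u)b(v)}. \tag{4.3}$$

The radial derivative of $\ell$ is thus negative on $|v|=R/2$. By concavity $\ell$ attains its maximum over the range of $P$ at a point $\tilde v$ with $|\tilde v|<R/2$ and $P\nabla k(\tilde v)=PZ$. Hence $|\tilde v-PZ|\le b(\tilde v)/2\le R/8$, and

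$$b(\tilde v)\le2b(PZ)+2\Lambda_R|\tilde v-PZ|^2\le2b(PZ)+b(\tilde v)/16.$$

This gives $b(\tilde v)\le3b(PZ)$. The same argument with the identity in place of $P$ shows that $\hat v$ exists, that $|\hat v-Z|\le b(\hat v)/2$, and that $b(\hat v)\le3b(Z)$.

With $u=\hat v-\tilde v$ we have

$$W_H=2\int_0^1(1-t)\,u^T\nabla^2k(\hat v-tu)u\,dt.$$

As $\sqrt b$ is a semi-norm, (4.3) implies $\big|W_H-|u|^2\big|\le2|u|\{b(\hat v)+b(\tilde v)\}$. Collecting the estimates we find

$$\max\left\{|\hat v-Z|,\ \big|\sqrt{W_H}-|Z-PZ|\big|\right\}\le8Z^T\tilde B_RZ, \tag{4.4}$$

where $\tilde B_R=B_R+PB_RP$ has trace at most $2\Lambda_R$.

*The distribution of the score.* Embed $Z=Z(1)$ in a centred Lévy process $Z(t)$. The Hessian of $|z|^3$ has norm at most $6|z|$. By Taylor's formula the generator, applied to this function, is at most $3p|z|+\Lambda_0$. Itô's formula and localization give

$$\mathrm E|Z(t)|^3\le t\Lambda_0+2(pt)^{3/2},\qquad\mathrm E|e\cdot Z(t)|^3\le t\Lambda_0+2t^{3/2}\quad(|e|=1), \tag{4.5}$$

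the second bound being the one-dimensional case of the first. Apply Bentkus's theorem to the increments over intervals of length $1/n$, and let $n\to\infty$. This shows that the first quantity in (4.1) is at most $Cp^{1/4}\Lambda_0$.

Write $Z=Z_1+Z_2+Z_3$, with independent terms distributed as $Z(1/3)$. The same normal approximation applies to $\sqrt3Z_c$. A neighbourhood of the boundary of a convex set $A$ is a difference of two convex sets, so Ball's bound yields

$$\mathrm P\{\operatorname{dist}(Z_c,\partial A)\le h\}\le Cp^{1/4}(h+\Lambda_0). \tag{4.6}$$

*Removal of the remainder.* Let $J\le\infty$ be the first $j$ with $R_j\Lambda_{R_j}>1/2$. If $J=0$ then (4.2) is trivial. We may therefore assume $J\ge1$, and in particular $\Lambda_0\le1/2$.

For $d=1,2,3$ let $j_d$ be the first $j\ge0$ with $|Z_d|\le R_j/12$. Chebyshev's inequality gives $\mathrm P(j_d\ge j)\le C4^{-j}$. The event that some $j_d\ge J$ thus has probability at most $C4^{-J}$, which is absorbed by the $J$th term of (4.2).

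Outside this event we apply (4.4) with $R=\max_dR_{j_d}$. Its right side is at most $72\max_{a,d}h_{ad}$, where

$$h_{ad}=\sum_{j<J}Z_a^T\tilde B_{R_j}Z_a\,1\{j_d=j\}.$$

By Hölder's inequality and (4.5),

$$\mathrm Eh_{ad}\le C\sum_{j<J}\Lambda_{R_j}\mathrm P(j_d=j)^{1/3}\le C\sum_{j<J}2^{-2j/3}\Lambda_{R_j}.$$

If exactly one of $\hat v$ and $Z$ lies in $A$, then $\operatorname{dist}(Z,\partial A)\le72h_{ad}$ for some $a$ and $d$. Choose $c\notin\{a,d\}$ and condition on the two terms other than $Z_c$. By (4.6), applied to a translate of $A$, that inequality has probability at most $Cp^{1/4}(\mathrm Eh_{ad}+\Lambda_0)$. Summation over $a$ and $d$ proves the required bound for $\hat v$.

For $W_H$ use the same argument with the convex set $A=\{z:|z-Pz|\le\sqrt t\}$. None of the constants depends on $H$. ∎

**Theorem 4.2.** *Under Condition 2.1 we have, for every $\pi$ and $L>0$,*

$$\int_{\Theta_L}\Delta(\theta)\,\pi(d\theta)\le C\,\frac{p^2V}{L}, \tag{4.7}$$

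*where $C$ is an absolute constant.*

**Proof.** Integrate (4.2) and apply (3.8) to each term. ∎

The rate $1/L$ is optimal. For $n$ Poisson counts with mean $e^\theta$, $0\le\theta\le1$, we may take $L=\sqrt n$, and $\hat\theta$ has an atom of order $1/L$.

Notice that the dimension may grow. When $V$ is bounded, the right side of (4.7) tends to zero if $p^4/L^2\to0$. We do not claim that this power of $p$ is the best possible.

## 5 From consistency to asymptotic normality

The information can be eliminated from the assumptions. The next theorem says that the average accuracy of the first order approximations is at least as good, up to a constant, as the accuracy with which the parameter can be estimated. We write $c_p$ and $C_p$ for positive constants depending only on $p$.

**Theorem 5.1.** *Assume Condition 2.1, and let $\pi$ be uniform on a ball $B\subseteq\Theta$ of radius $r$. Suppose that, for some $\epsilon>0$, some estimator $U$ satisfies*

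$$\int\mathrm P_\theta\{|U-\theta|>\epsilon r\}\,\pi(d\theta)\le\epsilon. \tag{5.1}$$

*Then $\pi(B\setminus\Theta_L)\le C_p\epsilon$ for $L=1/(4\epsilon r)$, and*

$$\int\Delta(\theta)\,\pi(d\theta)\le C_p\epsilon. \tag{5.2}$$

**Proof.** Put $J(\theta)=L^2+I(\theta)$ and $E_\theta=\{v:v^TJ(\theta)v\le1\}$. Let $G$ consist of the points of $B$ that have $\Lambda_{1,L}\le1/2$ and lie at distance greater than $1/L$ from the boundary. By Theorem 3.1, $\pi(B\setminus G)\le C_p\epsilon$.

For $\theta\in G$ and $v\in E_\theta$ we have $\theta+v\in B$ and $|v\cdot x|\le\rho_L(x)$. From (2.3) it follows that

$$|u^T\{J(\theta+v)-J(\theta)\}u|\le\Lambda_{1,L}(\theta)\,u^TJ(\theta)u$$

for all $u$, and hence

$$\tfrac12J(\theta)\le J(\theta+v)\le\tfrac32J(\theta). \tag{5.3}$$

The Kullback–Leibler divergence between $\mathrm P_\theta$ and $\mathrm P_{\theta+v}$ is therefore at most $3/4$. By Pinsker's inequality their total variation distance is less than $2/3$. If $f(\theta)$ denotes the integrand in (5.1), then

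$$f(\theta)+f(\theta+v)\ge1/3\qquad\text{whenever also }|v|>2\epsilon r=1/(2L). \tag{5.4}$$

Let $S=G\setminus\Theta_L$. For $\theta\in S$ the ellipsoid $E_\theta$ has a semi-axis longer than $1/(\sqrt2L)$. A fraction at least $c_p$ of its volume $|E_\theta|$ thus satisfies $|v|>1/(2L)$. Averaging (5.4) over $v\in E_\theta$ and $\theta\in S$ gives

$$c_p\,\pi(S)\le\int f\,d\pi+\int f(\theta')\left\{\int_S\frac{1\{\theta'-\theta\in E_\theta\}}{|E_\theta|}\,d\theta\right\}\pi(d\theta').$$

When the indicator is one, (5.3) shows that $\theta-\theta'\in\sqrt{3/2}\,E_{\theta'}$ and $|E_\theta|\ge2^{-p/2}|E_{\theta'}|$. The inner integral is consequently at most $3^{p/2}$, and $\pi(S)\le C_p\epsilon$. This proves the first assertion. The second follows from Theorem 4.2, since $\Delta\le1$. ∎

We call a sequence of estimators *consistent in measure* on $B$ if $\int_B\mathrm P_\theta\{|U_n-\theta|>\epsilon\}\,d\theta\to0$ for all $\epsilon>0$. Ordinary consistency at almost every point of $B$ implies this.

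**Corollary 5.2.** *Consider a sequence of models of fixed dimension which satisfy Condition 2.1 and whose parameter spaces contain an open ball $B$. The following statements are equivalent.*

*(1) Some sequence of estimators is consistent in measure on $B$.*

*(2) The smallest eigenvalue of $I^{(n)}$ tends to infinity in measure on $B$.*

*(3) The maximum likelihood estimator is consistent in measure on $B$, and both $\lambda^{(n)}$ and $\Delta^{(n)}$ tend to zero in measure on $B$.*

**Proof.** Under (1), inequality (5.1) eventually holds for each fixed $\epsilon$, and Theorem 5.1 gives (2). Under (2), apply (3.9) and (4.7), letting first $n$ and then $L$ tend to infinity. This gives the convergence of $\lambda^{(n)}$ and $\Delta^{(n)}$. The latter, together with (2), implies the consistency in (3). Finally, (3) contains (1). ∎

Convergence in measure is the mode needed when the parameter has a prior distribution. In that setting no exceptional set appears in the conclusion.

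**Corollary 5.3.** *Assume that the equivalent statements of Corollary 5.2 hold, and let $\theta$ have any fixed prior density $\pi$ on $B$. Then the total variation distance between the posterior distribution and $N(\hat\theta_n,I^{(n)}(\hat\theta_n)^{-1})$ tends to zero in probability under the joint distribution of parameter and data.*

**Proof.** Changing the prior by $\eta$ in $L^1$ changes the joint distribution by $\eta$, and the posterior by at most $2\eta$ in mean. We may therefore assume that $\pi$ is continuous with compact support in $B$. By passing to subsequences we may also assume that, at almost every $\theta$, the index tends to zero and all eigenvalues of the information tend to infinity.

Fix such a point with $\pi(\theta)>0$. The posterior density of $v$ is proportional to

$$\pi(\theta+I^{-1/2}v)\exp\{v\cdot Z_n-k_n(v)\}.$$

By Theorem 2.2 and convexity, for each $t$ we eventually have $k_n(v)\ge(t+1)|v|$ when $|v|\ge2t+4$. Dominated convergence shows that the posterior approaches $N(Z_n,1)$ in total variation, uniformly for $|Z_n|\le t$. The sequence $Z_n$ is tight. Moreover $\hat v_n-Z_n\to0$ and $\nabla^2k_n(\hat v_n)\to1$ in probability, by the proof of Theorem 2.2. Integration over $\theta$ completes the proof. ∎

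## 6 Log-linear Poisson models

Let the counts be independent with means $\exp(o_i+\theta\cdot x_i)$, and put $\rho_{ni}^2=x_i^TI^{(n)}(\theta)^{-1}x_i$. By Theorem 2.2 the standardized estimator $\hat v_n$ is asymptotically standard normal at $\theta$ if and only if the index tends to zero. This in turn happens if and only if

$$\sum_{i=1}^n\rho_{ni}^3\exp\{o_i+\theta\cdot x_i+R\rho_{ni}\}\to0\qquad\text{for every }R\ge0. \tag{6.1}$$

By (3.8), divergence of the information on a ball implies (6.1) in measure on that ball, whatever the covariates and offsets. The relative change of the information within distance $R$ in the information norm is at most $R\Lambda_R$. Thus the continuity condition of Fahrmeir and Kaufmann (1985) is, in measure, a consequence of their divergence condition.

If $I^{(n)}\ge L_n^2$ on the ball and $\sum1/L_n<\infty$, then (3.9) and the Borel–Cantelli lemma give (6.1) almost everywhere. Single points may still be exceptional. With $p=1$, no offsets and $x_i=2^i$, condition (6.1) fails at $\theta=0$.

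In general, convergence in measure is all that can be obtained. Take $p=1$ and no offsets, and arrange the observations in blocks. Block $k$ consists of $\lceil e^{kN_k}\rceil$ observations with covariate $-N_k$. We choose $N_k\ge k$ so large that $N_k^2$ exceeds the sum of the squared covariates of all earlier blocks.

Fix $\theta>0$. For $k\ge\theta$, stop after $\lceil e^{\theta N_k}\rceil$ observations of block $k$. Their total mean lies between 1 and 2, and every earlier mean is at most 1. At these sample sizes

$$N_k^2\le I^{(n)}(\theta)\le3N_k^2,\qquad\Lambda_0^{(n)}(\theta)\ge3^{-3/2}.$$

The information thus tends to infinity at every $\theta>0$, while (6.1) fails at every $\theta>0$. For each large $n$ the exceptional part of a bounded interval of positive values is small, but it sweeps across the interval again and again.

## 7 Logistic regression

Let the responses be independent and binary, with log odds $\psi_i$ linear in $\theta$. We write $\sigma(\psi)=e^\psi/(1+e^\psi)$ and $w=\sigma'$. The information weight $w$ first increases and then decreases, so the monotonicity used in Section 3 is lost. Whether this matters depends on the number of covariates.

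**Theorem 7.1.** *(1) Let $\psi_i=\theta_0+\theta_1x_i$, with arbitrary real covariates. If the smallest eigenvalue of the information tends to infinity in measure on a ball, then the index tends to zero in measure on that ball.*

*(2) For $\psi_i=\theta_0+\theta_1x_{i1}+\theta_2x_{i2}$ there are a sequence of covariates and sample sizes $n_k\to\infty$ with the following properties. All eigenvalues of the information tend to infinity at every $\theta$. At no $\theta$ with $\theta_2\ne0$ does any subsequence of $\hat v_{n_k}$ converge to the standard normal distribution.*

**Proof.** (1) Consider the part of the ball where $\theta_1$ has a given sign. For the observations with $\theta_1x_i>0$ we interchange success and failure, which changes the sign of $\psi_i$ and of the design vector. We then have $\psi_i\le c$ for all $i$, where $c$ is the maximum of $|\theta_0|$ on the ball.

Let a star refer to the Poisson model with means $e^{\psi_i}$, and put $a=1+e^c$. Then $I\le I^*\le a^2I$. Since $|w'(\psi)|\le e^\psi$ for all $\psi$, Taylor's formula gives

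$$\sup_{|v|\le R}\big|k(v)-\tfrac12|v|^2\big|\le(aR)^3\Lambda^*_{aR}(\theta).$$

By (3.8) the right side tends to zero in measure. Every subsequence has a further subsequence along which it tends to zero almost everywhere, for all integers $R$. The implication from (2) to (1) in Theorem 2.2 now gives the assertion.

(2) Let block $k$ contain one observation at each of the covariate values $(0,0)$, $(1,0)$ and $(0,1)$. Let it also contain one observation at $(N_k,j)$ for each integer $j$ with $|j|\le N_k^2$. Let $M_k$ be the sum of the first covariates of all observations in blocks $1,\dots,k$ other than those at the points $(N_k,j)$. Choose $N_k\ge kM_k$, and let $n_k$ be the sample size at the end of block $k$. The three fixed points ensure that all eigenvalues of the information tend to infinity.

Define

$$m_k(\theta)=\sum_{|j|\le N_k^2}\sigma(\theta_0+N_k\theta_1+j\theta_2).$$

Dividing the likelihood equation for $\theta_1$ by $N_k$, we see that whenever $\hat\theta$ exists,

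$$\operatorname{dist}\{m_k(\hat\theta),\mathbf Z\}\le M_k/N_k\le1/k. \tag{7.1}$$

Fix $\theta$ with $\theta_2\ne0$, and write $I=I^{(n_k)}(\theta)$. Choose integers $j_k=O(N_k)$ such that $u_k=(1,N_k,j_k)$ satisfies $|\theta\cdot u_k|\le|\theta_2|$, and put $a_k=I^{-1/2}u_k$.

For large $k$ we have $I\ge w(\theta\cdot u_k)u_ku_k^T$, so $a_k$ is bounded. The diagonal element $I_{11}$ belonging to $\theta_1$ is $O(N_k^2)$, because $w$ decreases exponentially. The Cauchy–Schwarz inequality gives $N_k^2\le|a_k|^2I_{11}$, so $a_k$ is also bounded away from zero. From any subsequence we can therefore extract one along which $a_k\to a\ne0$ and $\theta\cdot u_k\to b$, and the fractional part of $m_k(\theta)$ tends to some $f$.

Along it, $m_k(\theta+I^{-1/2}v)-m_k(\theta)$ converges, uniformly for bounded $v$, to

$$h(v)=\sum_{l\in\mathbf Z}\{\sigma(b+a\cdot v+l\theta_2)-\sigma(b+l\theta_2)\}.$$

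Indeed $I^{-1/2}v\to0$, so the term with $j=j_k+l$ is bounded by a constant times $e^{-|l\theta_2|/2}$, and dominated convergence applies.

Suppose that $\hat v_{n_k}$ converged in distribution to a standard normal vector $Z$. Then (7.1) would make $h(Z)+f$ an integer with probability one. But $h$ is a continuous and strictly increasing function of $a\cdot v$, so $h(Z)$ has no atoms. This is a contradiction. ∎

Notice that the sample sizes $n_k$ do not depend on $\theta$, in contrast to those of the example in Section 6. The failure is therefore also a failure in measure, and neither (3.9) nor (4.7) extends to logistic regression with two covariates.

## 8 Exponential regression functions

The bound for the index also applies to a model that is not a full exponential family. Let the observations be independent and normal with unit variance and means $a_i=\exp(o_i+\theta\cdot x_i)$. Other known variances can be absorbed in the offsets. This includes the regression functions $e^{\theta x}$ and $e^{\eta+\gamma x}$ studied in Skovgaard (1990, Sections 4.13 and 4.14).

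The random part of the $k$th derivative of the log-likelihood in the direction $v$ is $\sum(Y_i-a_i)a_i(v\cdot x_i)^k$. Joint cumulants of three or more derivatives vanish. The index is therefore the smallest $\lambda$ such that

$$\Big|\sum_ia_i^2(v_1\cdot x_i)^{k_1}(v_2\cdot x_i)^{k_2}\Big|\le k_1!\,k_2!\,\lambda^{k-2} \tag{8.1}$$

for all $k_1,k_2\ge1$ with $k=k_1+k_2\ge3$, and all $v_1,v_2$ of unit information norm.

The information $\sum a_i^2x_ix_i^T$ equals that of the Poisson model with offsets $2o_i$ at the point $2\theta$. If that model has $\Lambda_R(2\theta)\le1/R$, then (2.6) bounds the left side of (8.1) by

$$k!\,R^{2-k}\le2^kk_1!\,k_2!\,R^{2-k}\le k_1!\,k_2!\,(8/R)^{k-2}.$$

Hence $\lambda(\theta)\le8/R$, and by (3.8) the inequality (3.9) holds for the regression model with another absolute constant. Divergence of the information on a ball thus makes the index tend to zero in measure there, for arbitrary covariates. Since the log-likelihood need not be concave, the resulting first order theory (Skovgaard, 1990, Chapter 4, Theorem 3.3) concerns the local maximum likelihood estimator only.
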